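# Anonymous contest success functions with headstarts: beyond the lottery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu (2025) derives the lottery contest with headstarts from strict monotonicity, Luce's choice axiom, and relative homogeneity of counterfactual deviation. This paper finds all anonymous contest success functions with smooth positive headstarts that satisfy the last axiom, for any number $n\ge 3$ of contestants. No independence axiom is assumed. The solutions are ratios of Cauchy permanents, indexed by a discrimination exponent and $n-1$ nonnegative coefficients of a polynomial, the first of them positive. The lottery corresponds to a polynomial with $n-1$ equal roots. If the roots are real, winning probabilities rise with own effort and fall with every rival's effort. Within the whole class, one comparison of odds replaces Luce's axiom, and the large-effort limit is the Tullock contest exactly when a lone active contestant can win with probability above one half.

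## 1 Introduction

Many contests leave some chance to those who do nothing. A committee may misread a file, and a firm may be lucky in research. A contest success function (CSF), which turns efforts into winning probabilities, represents this chance by a headstart. When contestants are treated equally, the usual specification is the lottery

$$p_i(x)=\frac{b+x_i^r}{\sum_{j\in N}(b+x_j^r)}. \tag{1}$$

The case $b=0$ is the CSF of Tullock (1980), and the case $r=1$ is that of Amegashie (2006).

Axiomatic foundations for CSFs usually include an assumption that decomposes the contest. Skaperdas (1996), Clark and Riis (1998), and Blavatskyy (2010) use forms of independence of irrelevant alternatives. Vesperoni (2016) extends this principle to rankings. Cubel and Sanchez-Pages (2016) tie a large contest to contests between pairs.

Yu (2025) brings headstarts into this literature through the *counterfactual deviation* $d_{ij}$, the fraction of contestant $j$'s winning probability that is lost because $i$ is active. Relative homogeneity of counterfactual deviation (d-RH) asks that $d_{ij}/d_{ji}$ be unaffected by a common rescaling of efforts. With strict monotonicity, anonymity, and Luce's choice axiom (LCA), it characterizes (1).

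In that argument LCA first delivers the logit form, and d-RH then determines the impact function. Yu's example showing that LCA cannot be dropped is homogeneous, so it satisfies d-RH trivially and is discontinuous at zero effort. This leaves open what d-RH itself says about contests in which headstarts make the allocation well behaved near zero.

This paper answers the question for anonymous CSFs with $n\geq 3$ contestants. We assume that probabilities are positive and smooth in some scale of effort, and that effort has a positive marginal return at zero. Theorem 1 shows that d-RH then holds exactly when $p_i$ is proportional to the permanent of the matrix

$$\left[\frac{1}{1+\theta_a x_j^r}\right]_{1\le a\le n-1,\ j\ne i},$$

where $r>0$ and $\prod_a(1+\theta_a t)$ has nonnegative coefficients and a positive linear term. The axiom therefore reduces an unknown function of $n$ variables to $n$ parameters. Lotteries account for only two of these dimensions. To our knowledge, the full family is new to contest theory.

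The classification has three further uses. The members with real $\theta$ are monotone alternatives to the lottery, and for $r\le1$ their symmetric equilibrium solves one explicit equation. Within our class, LCA can be replaced by a comparison of two kinds of effort profiles. Finally, although d-RH places no restriction on homogeneous CSFs, only $n-1$ of them for each $r$ arise from our class as headstarts become negligible.

The algebraic tools come from outside contest theory. We use the identity of Borchardt (1857). The matrix of our balance equations (7) is, up to conventions, the one that represents Cauchy permanents in Faribault and Schuricht (2012) and Claeys et al. (2017). The bilinear identities in Lemma 2 are of the Hirota type familiar for such determinants (Foda et al., 2009). Lemma 3 can be read as the polynomial case of Mazure's (2011) description of weight functions for Chebyshev spaces. Our main contribution is the converse direction, that the axioms force the permanent.

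Section 2 states the axioms and the main theorem. Section 3 studies particular members of the family. Section 4 lets headstarts vanish, and Section 5 concludes. Proofs are in the Appendix.

## 2 Axiomatization

One prize is allocated among the contestants $N=\{1,\dots,n\}$, where $n\ge3$. Contestant $i$ exerts effort $x_i\geq 0$ and is *active* if $x_i>0$. No sub-contests are specified. Throughout, *smooth* means infinitely differentiable, up to the boundary of the domain.

**Definition 1.** A CSF is a map $p:\mathbb R_+^N\to[0,1]^N$ with $\sum_i p_i=1$.

### 2.1 Basic axioms

**Anonymity (ANY):** Permuting the efforts permutes the winning probabilities in the same way.

**Smooth headstarts (SH):** There are an increasing bijection $\varphi$ of $\mathbb R_+$, smooth on $(0,\infty)$, and smooth positive functions $F_i$ on $\mathbb R_+^N$ with $\partial_iF_i(\mathbf 0)>0$, such that
$$p_i(x)=F_i(\varphi(x_1),\dots,\varphi(x_n))\quad\text{for all } i \text{ and } x.$$

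Under SH everyone keeps a positive chance, and small efforts have small, first-order effects in a suitable scale. The scale is left unspecified. The lottery (1) with $b>0$ satisfies SH for every $r>0$, with $\varphi(t)=t^r$.

### 2.2 Relative homogeneity of counterfactual deviation

Following Yu (2025), define for $i\ne j$
$$d_{ij}(x)=1-\frac{p_j(x)}{p_j(0,x_{-i})}.$$

**Relative homogeneity of counterfactual deviation (d-RH):** For all $x$, all $i\neq j$, and all $\lambda>0$,
$$d_{ij}(x)\,d_{ji}(\lambda x)=d_{ji}(x)\,d_{ij}(\lambda x).$$

Yu states the axiom as an equality of ratios, at profiles $x$ where both deviations are positive. We clear denominators because we do not assume monotonicity. The (only if) part of Theorem 1 uses only the instances in Yu's version. The (if) part also gives Yu's version whenever active contestants always cause positive deviations, as in Proposition 1.

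**Lemma 1.** *SH, ANY, and d-RH imply that, for some $r>0$,*
$$x_j^r\,d_{ij}(x)=x_i^r\,d_{ji}(x)\quad\text{for all } x \text{ and } i\ne j. \tag{2}$$
*Moreover, SH holds with $\varphi(t)=t^r$. Conversely, (2) implies d-RH.*

Equation (2) is a weighted, proportional analogue of the balanced contributions property of Myerson (1980). From now on we write $y_i=x_i^r$.

### 2.3 Permanental CSFs

Take a real polynomial
$$Q(t)=1+q_1t+\dots+q_{n-1}t^{n-1}=\prod_{a=1}^{n-1}(1+\theta_at), \tag{3}$$
where the $\theta_a$ may be zero or complex. Define the symmetric function
$$\sigma(z_1,\dots,z_{n-1})=\operatorname{per}\left[\frac1{1+\theta_az_b}\right]=\sum_{\pi}\prod_{b=1}^{n-1}\frac1{1+\theta_{\pi(b)}z_b}, \tag{4}$$
where $\pi$ runs over the permutations of $\{1,\dots,n-1\}$. It is real because nonreal $\theta_a$ come in conjugate pairs. The *permanental CSF* with parameters $(r,Q)$ is
$$p_i=\frac{\sigma(y_{-i})}{\sum_{j\in N}\sigma(y_{-j})},\qquad y_j=x_j^r. \tag{5}$$

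For nonnegative $\theta$, this CSF describes a simple procedure. The sponsor has $n-1$ tests, and contestant $j$ fails test $a$ with probability $1/(1+\theta_ay_j)$. One contestant is exempted at random, and the others are randomly matched to the tests, whose outcomes are independent. If all of them fail, the exempted contestant wins. Otherwise the procedure restarts. Identical tests, $\theta_a=1/b$, give the lottery (1).

For $n=3$, formula (5) becomes
$$p_1\ \propto\ (1+q_1y_1+q_2y_1^2)\,\big(2+q_1(y_2+y_3)+2q_2y_2y_3\big).$$
As an example, let $r=1$, $Q(t)=1+2t$, and $x=(1,2,3)$. Then $p=(18,25,28)/71$, $d_{12}=49/284$, and $d_{21}=49/142$, in agreement with (2). The odds $p_1/p_2$ move from $18/25$ to $9/10$ when contestant 3 becomes inactive, so the CSF is not of the logit form.

### 2.4 The main theorem

**Theorem 1.** *Let $n\ge3$. SH, ANY, and d-RH hold if and only if $p$ is the permanental CSF (5) for some*
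$$r>0,\qquad q_1>0,\qquad q_2,\dots,q_{n-1}\ge0.$$
*These parameters are unique.*

*Sketch of proof.* Near zero effort, (2) forces an identity around every cycle of three contestants. Steps 1 and 2 combine this identity with full allocation. They show that, when some rival is inactive, $\sum_{j\ne i}(1-p_j/p_i)/(y_i-y_j)$ is a function $\Lambda$ of $y_i$ alone. Step 3 uses smoothness at profiles with two inactive contestants to show that $\Lambda=Q'/Q$ for a polynomial $Q$. Step 4 identifies the CSF. Step 5 extends the conclusion from small efforts to all efforts. ∎

Two formulas describe the result without permanents. If only contestant 1 is active, then (5) gives
$$\frac1{p_1}=1+\sum_a\frac1{1+\theta_ay_1}=n-\frac{y_1Q'(y_1)}{Q(y_1)}. \tag{6}$$
This curve determines $r$ and $Q$. Thus the performance of a single contestant against idle rivals determines the entire CSF.

At any profile of distinct efforts, the probabilities satisfy the linear *balance equations*
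$$\sum_{j\ne i}\frac{p_i-p_j}{y_i-y_j}=p_i\,\Lambda(y_i)\quad\text{for all } i\in N, \tag{7}$$
with $\Lambda=Q'/Q$ (Lemma 2).

## 3 More specifications with headstarts

### 3.1 Real roots

Call a CSF in Theorem 1 *real-rooted* if all $\theta_a$ are real. Equivalently, they are nonnegative and not all zero.

**Proposition 1.** *In a real-rooted permanental CSF, $p_i$ is strictly increasing and concave in $y_i$, and strictly decreasing in $y_j$ for every $j\ne i$.*

So the monotonicity requirements of Skaperdas (1996) do not reduce the dimension of the family. Members with nonreal roots may fail them. For $n=3$, monotonicity in own effort holds exactly when $q_2\le q_1^2/2$, whereas the roots are real when $q_2\le q_1^2/4$. Appendix A.2 proves these claims and the next one.

**Proposition 2.** *Let the CSF be real-rooted with $r\le1$, and let payoffs be $Vp_i(x)-x_i$ with $V>0$. There is exactly one symmetric pure-strategy equilibrium. Its effort $x^*$ is zero if $r=1$ and $Vq_1\le n^2$. Otherwise $x^*$ is the positive solution of*
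$$r\,x^{r-1}\sum_a\frac{\theta_a}{1+\theta_ax^r}=\frac{n^2}{V}. \tag{8}$$
*In the latter case, the lottery uniquely maximizes $x^*$ among real-rooted CSFs with the same $r$ and $q_1$.*

Fixing $r$ and $q_1$ fixes the first-order return to effort at zero. Subject to this constraint, a sponsor who values effort prefers identical tests.

### 3.2 Recovering the lottery

**Crowding independence (CI):** For all $t>0$,
$$\frac{p_1(t,0,\dots,0)}{p_n(t,0,\dots,0)}=\frac{p_1(t,\dots,t,0)}{p_n(t,\dots,t,0)}.$$

CI compares the odds of an active contestant against an inactive one in two situations: all others are idle, or all others match the active contestant. It follows from LCA and involves only two one-parameter families of profiles.

**Corollary 1.** *SH, ANY, d-RH, and CI hold if and only if $p$ is the lottery (1) for some $b>0$ and $r>0$. For a real-rooted CSF, the equality in CI at a single $t>0$ suffices.*

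The proof is in Appendix A.3.

## 4 Vanishing headstarts and non-headstart specifications

Multiplying all efforts by a large factor makes the headstart in (1) negligible and leads to the Tullock CSF. Theorem 1 lets us list all such limits. Let $e_k$ denote the elementary symmetric polynomial of degree $k$.

**Corollary 2.** *Suppose SH, ANY, and d-RH hold, and let $k=n-\deg Q\in\{1,\dots,n-1\}$. At every profile of positive efforts,*
$$\lim_{\lambda\to\infty}p_i(\lambda x)=\frac{y_i\,e_{k-1}(y_{-i})}{k\,e_k(y)}. \tag{9}$$
*The limit is the Tullock CSF if and only if $p_1(t,0,\dots,0)>1/2$ for some $t$.*

The proof is in Appendix A.3. In (9), the sponsor draws a shortlist of $k$ contestants with probability proportional to the product of their $y_j$, and then picks one of them uniformly. The first stage is the rejective sampling of Hájek (1964). For $k=n-1$ it removes one contestant with probability proportional to $1/y_j$, as in a round of the reverse lottery of Fu et al. (2014).

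## 5 Concluding remarks

For anonymous contests with smooth positive headstarts and at least three contestants, d-RH determines the functional form without any independence axiom. The form is a ratio of permanents. In its real-rooted version, headstarts are described by $n-1$ tests that every contestant faces symmetrically, and the role of LCA is to make these tests identical.

The proof uses anonymity throughout, and CSFs that violate it are not classified here. We also leave open which members with nonreal roots are monotone for general $n$, and how far smoothness can be weakened.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

#### A.1.1 Four lemmata

*Proof of Lemma 1.* Put $u_i=\varphi(x_i)$. By ANY and full allocation, $\partial_iF_j(\mathbf 0)=-\partial_iF_i(\mathbf 0)/(n-1)<0$ for $j\neq i$. Since $d_{ij}$ vanishes at $u_i=0$, we can write $d_{ij}=u_is_{ij}(u)$, where the $s_{ij}$ are smooth and have a common positive value at $\mathbf 0$.

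Let $x_i,x_j>0$. For small $\lambda$, both deviations are positive at $\lambda x$, and by d-RH their ratio does not depend on $\lambda$. The ratio therefore equals
$$\rho(x_i/x_j):=\lim_{\lambda\to0}\frac{\varphi(\lambda x_i)}{\varphi(\lambda x_j)}\in(0,\infty).$$
The function $\rho$ is multiplicative and nondecreasing, so $\rho(t)=t^r$ with $r\ge0$. Applying d-RH to pass from $\lambda x$ back to $x$ gives (2) for $x_i,x_j>0$.

Now fix a small $x_j>0$ and let all contestants other than $i,j$ be inactive. For small $x_i>0$,
$$x_i^r=u_i\,\frac{x_j^r\,s_{ij}(u)}{u_j\,s_{ji}(u)}.$$
Letting $x_i\to0$ shows that $r>0$, so (2) also holds when an effort is zero. The display also shows that $x_i^r$ is a smooth function of $u_i$ near zero, with positive derivative. Hence $y\mapsto\varphi(y^{1/r})$ is smooth on $\mathbb R_+$ with positive derivative at zero, and SH holds in the scale $t^r$.

Conversely, suppose (2). If $x_i,x_j>0$, the pair $(d_{ij},d_{ji})$ is a multiple of $(x_i^r,x_j^r)$ at both $x$ and $\lambda x$, which gives d-RH. If $x_ix_j=0$, both sides of d-RH vanish. ∎

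From here on, all functions are written in the variables $y$. For a function $h$, put $h^{[i]}(y)=h(0,y_{-i})$ and $h^{[ik]}=(h^{[i]})^{[k]}$. With $\kappa_{ij}=1-d_{ij}=p_j/p_j^{[i]}$, equation (2) reads
$$y_j\kappa_{ij}-y_i\kappa_{ji}=y_j-y_i. \tag{10}$$

We also need another form of the balance equations. Let $\mathcal P_m$ be the space of polynomials of degree at most $m$. Given a function $\Lambda$, a profile $y$ with distinct coordinates, and a vector $p=p(y)$ summing to one, put
$$\omega(t)=\prod_j(t-y_j),\qquad \ell_y(g)=\sum_j\frac{p_j\,g(y_j)}{\omega'(y_j)},\qquad Lf=f'-\Lambda f.$$
For $f\in\mathcal P_{n-1}$,
$$\ell_y(Lf)=\sum_i\frac{f(y_i)}{\omega'(y_i)}\Bigg[\sum_{j\ne i}\frac{p_i-p_j}{y_i-y_j}-p_i\Lambda(y_i)\Bigg]. \tag{11}$$
It suffices to check this on the basis $f=\omega/(t-y_i)$. For such $f$ we have $f(y_i)=\omega'(y_i)$ and $f'(y_i)=\omega'(y_i)\sum_{j\ne i}(y_i-y_j)^{-1}$, while $f(y_j)=0$ and $f'(y_j)=\omega'(y_j)/(y_j-y_i)$ for $j\ne i$. Substitution gives (11).

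Since $\ell_y(L\omega)=\sum_jp_j=1$, the system (7) is equivalent to
$$\ell_y(Lf)=\text{the coefficient of } t^n \text{ in } f,\qquad\text{for all } f\in\mathcal P_n. \tag{12}$$

Below, *generic* means outside the zero set of a nonzero polynomial.

**Lemma 2.** *Let $Q$ be any polynomial of the form (3), let $\Lambda=Q'/Q$, and let $\tilde p$ be the rational function of $y$ given by (5).*

*(a) At every profile of distinct coordinates where (5) is defined, $\tilde p$ satisfies (7). For generic $y$, and for generic $y$ in any face $\{y_l=0\}$, it is the only solution summing to one.*

*(b) $\tilde p$ satisfies (10) as a rational identity.*

*(c) With the other $n-3$ arguments of $\sigma$ fixed and suppressed,*
$$v(T-u)\,\sigma(0,v)\sigma(u,T)=u(T-v)\,\sigma(0,u)\sigma(v,T)+T(v-u)\,\sigma(0,T)\sigma(u,v). \tag{13}$$

*Proof.* By continuity in $\theta\in\mathbb C^{n-1}$, it suffices to prove the identities (7) and (13) when the $\theta_a$ are distinct and nonzero. Put $c_a=1/\theta_a$ and $C=[1/(c_a+z_b)]$. The identities of Borchardt and Cauchy state that
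$$\det\big[(c_a+z_b)^{-2}\big]=\det C\cdot\operatorname{per}C,\qquad \det C=\frac{\prod_{a<b}(c_b-c_a)(z_b-z_a)}{\prod_{a,b}(c_a+z_b)}.$$
Let $\mathbf v(t)$ be the column vector with entries $(c_a+t)^{-2}$. Then, for a constant $K$ depending only on $\theta$,
$$\sigma(z)=K\,\frac{\prod_bQ(z_b)}{\prod_{a<b}(z_b-z_a)}\,\det[\mathbf v(z_1),\dots,\mathbf v(z_{n-1})]. \tag{14}$$

(a) By (14), $\tilde p_jQ(y_j)/\omega'(y_j)$ equals $(-1)^j\det[\mathbf v(y_l)]_{l\ne j}$ times a factor independent of $j$. Expanding a determinant with a repeated row gives $\ell_y\big(Q/(c_a+t)^2\big)=0$ for each $a$. The polynomials $Q$ and $Q/(c_a+t)$ form a basis of $\mathcal P_{n-1}$ over $\mathbb C$, and $L$ maps them to $0$ and $-Q/(c_a+t)^2$. Hence $\ell_y$ vanishes on $L\mathcal P_{n-1}$, and (11) gives (7).

For uniqueness, let $Q$ be arbitrary. The kernel of $L$ is spanned by $Q$, so $U=L\mathcal P_n$ is an $n$-dimensional space of rational functions. Since $(Lt)(0)=1$, it has a basis with $g_1(0)=\dots=g_{n-1}(0)=0$ and $g_n(0)=1$. Put $D(y)=\det[g_a(y_j)]$. On the face $y_n=0$, it equals $\det[g_a(y_j)]_{a,j<n}$, which is not identically zero because $g_1,\dots,g_{n-1}$ are linearly independent. The same holds on the other faces by symmetry. Wherever $D(y)\ne0$, system (12) has a unique solution.

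(b) Take a generic $y$, and let $\ell^{[i]}$ and $\ell^{[j]}$ be the functionals of $\tilde p$ at $(0,y_{-i})$ and $(0,y_{-j})$. These are defined and have nonzero weights because $\sigma(\mathbf 0)\ne0$. Consider all linear combinations of evaluations at the $n+1$ points $0,y_1,\dots,y_n$. As $D(y)\ne0$, those satisfying (12) form an affine line. The line contains $\ell_y$, $\ell^{[i]}$, and $\ell^{[j]}$, and the last two are distinct. So $\ell_y=\xi\ell^{[i]}+(1-\xi)\ell^{[j]}$ for some $\xi$. Comparing the weights at $y_j$ and at $y_i$ gives
$$\xi=\frac{y_j\kappa_{ij}}{y_j-y_i},\qquad 1-\xi=\frac{y_i\kappa_{ji}}{y_i-y_j}.$$
Adding these yields (10).

(c) For generic values of the suppressed arguments, (14) shows that
$$\langle u,v\rangle:=(v-u)\sigma(u,v)=\text{const}\cdot h(u)h(v)\det[\mathbf v(u),\mathbf v(v),\dots]$$
for a scalar function $h$, with the remaining columns fixed. The three-term Plücker relation gives
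$$\langle0,v\rangle\langle u,T\rangle=\langle0,u\rangle\langle v,T\rangle+\langle0,T\rangle\langle u,v\rangle.$$
This is (13), and it extends to all arguments by continuity. ∎

**Lemma 3.** *Let $Q$ in (3) be positive on $\mathbb R_+$. Then $\sigma>0$ on $\mathbb R_+^{n-1}$ if and only if $q_1,\dots,q_{n-1}\ge0$.*

*Proof.* Put $q_0=1$. If $m$ coordinates of $z$ are zero and the others equal $T$, then (4) gives
$$\frac{Q(T)\,\sigma(z)}{m!\,(n-1-m)!}=e_m(1+\theta_1T,\dots,1+\theta_{n-1}T)=\sum_{s=0}^m\binom{n-1-s}{m-s}q_sT^s. \tag{15}$$

(only if) If $q_m<0$, then (15) is negative for large $T$.

(if) Suppose $\sigma$ has a zero. Since $\sigma(\mathbf 0)>0$, there is a smallest $T>0$ such that $[0,T]^{n-1}$ contains a zero, and $\sigma\ge0$ on this cube. Choose a zero in the cube with the fewest coordinates equal to $T$. It has at least one such coordinate.

Suppose it also has a coordinate $u\in(0,T)$, and write it as $(u,T,w)$. Take $v\in(u,T)$ and apply (13) with suppressed arguments $w$. The left side is zero, and both terms on the right are nonnegative. Also $\sigma(u,v,w)>0$, because this point has fewer coordinates equal to $T$. Hence $\sigma(0,T,w)=0$.

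Repeating this replacement produces a zero with all coordinates in $\{0,T\}$, contradicting (15). ∎

The last lemma concerns the *cycle identity*, for distinct $i,j,k$:
$$\kappa_{ij}\kappa_{jk}\kappa_{ki}=\kappa_{ji}\kappa_{kj}\kappa_{ik}. \tag{16}$$
For $\{i,j,k\}=\{1,2,3\}$, define
$$\Gamma_j=1-\frac{p_j^{[i]}\,p_j^{[k]}}{p_j\,p_j^{[ik]}}.$$

**Lemma 4.** *Suppose SH, ANY, and d-RH hold.*

*(a) If $\Gamma_1$ has a nonzero Taylor series at a point, then (16) holds for the triple $\{1,2,3\}$ in a neighborhood of that point in $\mathbb R_+^N$.*

*(b) $\Gamma_1$ has a nonzero Taylor series at $\mathbf 0$.*

*Proof.* (a) We have $\kappa_{ij}-\kappa_{ij}^{[k]}=\kappa_{ij}\Gamma_j$. Subtracting (10) at $(0,y_{-k})$ from (10) at $y$ gives
$$y_j\kappa_{ij}\Gamma_j=y_i\kappa_{ji}\Gamma_i.$$
At a positive profile with $\Gamma_1\ne0$, all three $\Gamma_j$ are therefore nonzero. Multiplying the equations for $(i,j)=(1,2),(2,3),(3,1)$ and cancelling gives (16). If some partial derivative of $\Gamma_1$, possibly of order zero, is nonzero at a point, then such profiles are dense near that point. Continuity completes the argument.

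(b) Suppose the series is zero, and work with formal power series at $\mathbf 0$. By ANY, each $\kappa_{ij}$ depends only on $y_i$ and $y_j$, and $\kappa_{ij}=1-y_is(y_i,y_j)$ for a common series $s$. By (10), $s$ is symmetric, so $s=\alpha+\beta(y_i+y_j)+\cdots$. SH gives $\alpha>0$.

Activating the rivals of $j$ one at a time gives
$$np_j=h(y_j)\prod_{i\ne j}\big(1-y_is(y_i,y_j)\big),\qquad h(t)=1+\eta t+\cdots.$$
The sum over $j$ is constant, so its coefficient of $y_1\cdots y_m$ vanishes for $1\le m\le n$. That is,
$$m\,[\eta\alpha+(m-1)\beta]=(n-m)\alpha^2.$$
The case $m=1$ gives $\eta=(n-1)\alpha$. Then $m=2$ gives $\beta=-n\alpha^2/2$, while $m=3$ gives $\beta=-n\alpha^2/3$. This contradicts $\alpha>0$. ∎

#### A.1.2 Main proof

(only if) By Lemma 1, $p$ is smooth and positive in $y$ and satisfies (10). In Steps 1–4, let $I$ be either $[0,T]$ with $T>0$ or $\mathbb R_+$, and suppose that (16) holds on $I^N$ for all triples. Step 5 removes this supposition.

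Define
$$B_i(y)=\sum_{j\ne i}\frac{1-p_j/p_i}{y_i-y_j},\qquad \Lambda(t)=B_1(t,0,\dots,0).$$
By ANY, each numerator vanishes on $y_i=y_j$. Hence $B_i$ extends smoothly to $\mathbb R_+^N$, and $\Lambda$ is smooth.

**Step 1.** We show that for $i\ne k$,
$$y_i(y_i-y_k)\,p_i\,\big(B_i-B_i^{[k]}\big)=y_kH,\qquad H:=\kappa_{ik}\,p_i^{[i]}-\kappa_{ki}\,p_k^{[k]}. \tag{17}$$
By continuity we may assume that the coordinates of $y$ are positive and distinct. Put $\mu=y_i\kappa_{ki}$ and $\nu=y_k\kappa_{ik}$, so that $\mu-\nu=y_i-y_k$ by (10). Define
$$R_j=\mu p_j^{[k]}-\nu p_j^{[i]}-(\mu-\nu)p_j\qquad(j\in N).$$
Full allocation gives $\sum_jR_j=0$.

Let $j\ne i,k$. Equation (10) for the pairs $\{j,k\}$ and $\{j,i\}$ can be written as
$$(y_j-y_k)\,p_j^{[k]}=p_j\Big(y_j-y_k\frac{\kappa_{jk}}{\kappa_{kj}}\Big),\qquad (y_j-y_i)\,p_j^{[i]}=p_j\Big(y_j-y_i\frac{\kappa_{ji}}{\kappa_{ij}}\Big).$$
Subtract $\nu$ times the second from $\mu$ times the first. The fractions cancel by (16), leaving
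$$\mu(y_j-y_k)p_j^{[k]}-\nu(y_j-y_i)p_j^{[i]}=(\mu-\nu)y_jp_j.$$
Using $y_j-y_k=(y_j-y_i)+(\mu-\nu)$, this becomes
$$(y_j-y_i)R_j=(\mu-\nu)\big(y_ip_j-\mu p_j^{[k]}\big)=y_i(y_i-y_k)\,p_i\Bigg(\frac{p_j}{p_i}-\frac{p_j^{[k]}}{p_i^{[k]}}\Bigg).$$
So the summand with index $j$ on the left of (17) is $R_j$. These summands add up to $-R_i-R_k$, where
$$R_i=y_kp_i-\nu p_i^{[i]},\qquad R_k=\mu p_k^{[k]}-y_ip_k.$$
The remaining summand, with index $k$, is
$$y_i(p_i-p_k)-(y_i-y_k)\big(p_i-\kappa_{ki}p_k^{[k]}\big)=y_kp_i-y_ip_k+(\mu-y_k\kappa_{ki})p_k^{[k]}.$$
The total is $\nu p_i^{[i]}-y_k\kappa_{ki}p_k^{[k]}=y_kH$, which proves (17).

**Step 2.** Suppose $y_l=0$ for some $l\ne i,k$. Then $\kappa_{li}=\kappa_{lk}=1$, and (16) for $\{i,k,l\}$ reduces to $\kappa_{ik}p_l^{[i]}=\kappa_{ki}p_l^{[k]}$. Inactive contestants have equal probabilities, so $p_l^{[i]}=p_i^{[i]}$ and $p_l^{[k]}=p_k^{[k]}$. Thus $H=0$.

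By (17) and continuity, $B_i=B_i^{[k]}$ on the face $y_l=0$. Setting the rivals' efforts to zero one at a time gives
$$B_i(y)=\Lambda(y_i)\quad\text{whenever some rival of } i \text{ is inactive}. \tag{18}$$

We also have $H=0$ when $y_k=0$, since then $\kappa_{ki}=1$, $p_k^{[k]}=p_k$, and $p_i^{[i]}=p_k^{[i]}$. Differentiating (17) in $y_k$ at $y_k=0$ gives $y_i^2p_i\,\partial_kB_i=0$. By continuity,
$$\partial_kB_i=0\quad\text{whenever } y_k=0,\ \text{including when } y_i=0. \tag{19}$$

**Step 3.** Fix distinct positive $w_3,\dots,w_{n-1}\in I$. There are none if $n=3$. Since $\mathcal P_{n-1}$ has dimension $n$, it contains a real $Q\ne0$ such that $g=LQ$ satisfies the $n-1$ linear conditions
$$g(0)=g'(0)=g(w_3)=\dots=g(w_{n-1})=0.$$
Let $t\in I$ be positive and different from the $w_j$. Apply (11) with $f=Q$ at
$$y=(0,\varepsilon,w_3,\dots,w_{n-1},t),$$
and let $\varepsilon\to0$. Both $\omega'(0)$ and $\omega'(\varepsilon)$ are of exact order $\varepsilon$, while $\omega'(t)$ has a nonzero limit.

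On the right of (11), all terms with $i\ge2$ vanish by (18). By (18) and (19), $B_1(y)-\Lambda(0)=O(\varepsilon^2)$. So the right side tends to zero.

The left side is
$$\frac{p_2\,g(\varepsilon)}{\omega'(\varepsilon)}+\frac{p_n\,g(t)}{\omega'(t)}.$$
Its first term tends to zero because $g(\varepsilon)=O(\varepsilon^2)$. Since $p_n$ has a positive limit, $g(t)=0$.

Thus $Q'=\Lambda Q$ on $I$, and $Q(t)=Q(0)\exp\int_0^t\Lambda$. We may normalize $Q(0)=1$. Then $Q$ has the form (3) and is positive on $I$.

**Step 4.** Let $\tilde p$ be as in Lemma 2 for this $Q$. Consider a profile in $I^N$ with distinct coordinates and $y_l=0$. By (18), $p$ satisfies the balance equations for all $i\ne l$. Taking $f=Q$ in (11) gives the equation for $l$ as well. By Lemma 2(a), $p=\tilde p$ at generic points of every face $\{y_l=0\}$ of $I^N$.

At a positive profile, (10) gives
$$p_j=p_j^{[1]}\Bigg(1-\frac{y_1}{y_j}+\frac{y_1}{y_j}\,\frac{p_1}{p_1^{[j]}}\Bigg)\qquad(j\ne1).$$
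Each $p_j$ is thus an increasing affine function of $p_1$, with coefficients fixed by the values on the faces. Full allocation then determines $p$. By Lemma 2(b), $\tilde p$ satisfies the same equations at generic profiles. Hence, by continuity,
$$\sigma(y_{-i})=p_i(y)\sum_j\sigma(y_{-j})\quad\text{on } I^N.$$
Since $p>0$, the numbers $\sigma(y_{-i})$, $i\in N$, all have the same sign, possibly zero. So changing one argument of $\sigma$ within $I$ never changes its sign. As $\sigma(\mathbf 0)>0$, we conclude that $\sigma>0$ on $I^{n-1}$ and that (5) holds on $I^N$.

**Step 5.** Let $T^*$ be the supremum of all $T$ such that (16) holds on $[0,T]^N$ for all triples. Lemma 4 and ANY give $T^*>0$.

Suppose $T^*$ is finite. By continuity, (16) holds on $[0,T^*]^N$. By Steps 1–4, $\Gamma_1$ agrees on this cube with a rational function that is regular at each of its points. This function is not identically zero, by Lemma 4(b). So the Taylor series of $\Gamma_1$ is nonzero at every point of the closed cube. Lemma 4(a), compactness, and ANY now extend (16) to a larger cube, a contradiction.

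Therefore Steps 1–4 apply with $I=\mathbb R_+$. Lemma 3 shows that the coefficients of $Q$ are nonnegative. By (6), $\partial p_1/\partial y_1=q_1/n^2$ at the origin, so $q_1>0$.

For uniqueness, (6) shows that $p_1(x_1,0,\dots,0)-1/n$ is of exact order $x_1^r$ as $x_1\to0$, which determines $r$. Equation (6) then determines $Q'/Q$, and hence $Q$.

(if) The polynomial $Q$ is positive on $\mathbb R_+$, so $\sigma$ is smooth, and it is positive by Lemma 3. Thus (5) is an anonymous CSF. By (6) and $q_1>0$, it satisfies SH with $\varphi(t)=t^r$. Lemma 2(b) gives (2), and Lemma 1 gives d-RH. ∎

#### A.1.3 Independence of axioms

Each axiom is needed.

- Without ANY, the lottery with unequal positive headstarts satisfies SH and d-RH.
- Without d-RH, the CSF $p_i\propto e^{x_i}$ satisfies SH and ANY, but it does not have the form (6).
- Without SH, take Yu's example $p_i\propto\exp(x_i/\sum_jx_j)$, with equal shares at the origin. It is anonymous and homogeneous, so it satisfies d-RH. It is discontinuous at the origin, so it is not permanental.

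The assumption $n\ge3$ is also needed. For $n=2$, formula (5) gives only lotteries. Let $G$ be any smooth function that is positive on $(0,\infty)$ and equals $t/(1+t)$ near zero. Consider the anonymous CSF
$$p_1(x)=\frac{x_1+G(x_2)}{x_1+x_2+G(x_1)+G(x_2)},\qquad p_1(\mathbf 0)=\tfrac12.$$
Near the origin it equals $(1+x_1)/(2+x_1+x_2)$, so SH holds. Moreover,
$$x_2\kappa_{12}-x_1\kappa_{21}=p_2\,(x_2+G(x_2))-p_1\,(x_1+G(x_1))=x_2-x_1,$$
so d-RH holds. The solutions for two contestants therefore form an infinite-dimensional family.

### A.2 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* For each $j\ne i$, expand $\sigma(y_{-j})$ along the column of contestant $i$. This gives
$$\frac1{p_i}=1+\sum_a\frac{A_a(y_{-i})}{1+\theta_ay_i},\qquad A_a>0. \tag{20}$$
Some $\theta_a$ is positive, so $p_i$ is strictly increasing in $y_i$. It is concave because it is a multiple of a harmonic mean of positive affine functions.

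For the effect of a rival, fix all efforts except $u=y_j$ and $v=y_i$. Write $S(u)=\sigma(y_{-i})$ and $\tau(u,v)=\sum_l\sigma(y_{-l})$, so that $p_i=S(u)/\tau$ and $p_j=S(v)/\tau$. Put
$$\Phi(t)=\frac{t\,\tau(0,t)}{S(0)S(t)}.$$
Equation (10) becomes
$$\tau(u,v)=S(u)S(v)\,\Phi[u,v], \tag{21}$$
where $\Phi[u,v]=(\Phi(v)-\Phi(u))/(v-u)$ and $\Phi[u,u]=\Phi'(u)>0$.

The function $\tau$ is the permanent of the $n\times n$ matrix whose column for contestant $l$ is
$$\big(1,\ (1+\theta_1y_l)^{-1},\ \dots,\ (1+\theta_{n-1}y_l)^{-1}\big).$$
We use Alexandrov's inequality (see van Lint, 1981). For positive vectors $\mathbf a,\mathbf b\in\mathbb R^n$ and a positive $n\times(n-2)$ matrix $M$,
$$\operatorname{per}(\mathbf a,\mathbf b,M)^2\ge\operatorname{per}(\mathbf a,\mathbf a,M)\operatorname{per}(\mathbf b,\mathbf b,M),$$
with equality only if $\mathbf a$ and $\mathbf b$ are proportional. Columns for different efforts are not proportional, so (21) gives
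$$\Phi[u,v]^2>\Phi'(u)\Phi'(v)\qquad(u\ne v).$$
In particular, $\Phi$ is not affine on any interval.

Setting $u=t-\varepsilon$ and $v=t+\varepsilon$ and comparing terms of order $\varepsilon^2$ yields $3(\Phi'')^2\ge2\Phi'\Phi'''$. This says that $(\Phi')^{-1/2}$ is convex. It is also bounded, since
$$\frac1{\Phi'(u)}=\frac{S(u)^2}{\tau(u,u)}\le S(u)\le(n-1)!.$$
A bounded convex function on $\mathbb R_+$ is nonincreasing. Hence $\Phi$ is convex, and therefore strictly convex. It follows that $1/p_i=S(v)\Phi[u,v]$ is strictly increasing in $u$. ∎

For the claim about $n=3$, the formula in Section 2.3 writes $1/p_1-1$ as a combination of $(2+q_1y_1)/Q(y_1)$ and $Q'(y_1)/Q(y_1)$. The weights do not depend on $y_1$. The first weight is positive, the second is nonnegative, and the ratio of the second to the first equals $z$ when $y_2=y_3=z$. The first function is strictly decreasing. The derivative of the second has the sign of
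$$2q_2-q_1^2-2q_1q_2y_1-2q_2^2y_1^2.$$
Hence $p_1$ is strictly increasing in $y_1$ for all rival efforts exactly when $2q_2\le q_1^2$.

*Proof of Proposition 2.* By Proposition 1 and $r\le1$, payoffs are concave in own effort. First-order conditions are therefore necessary and sufficient.

If all rivals exert effort $x$, then $A_a=1+\theta_ax^r$ in (20). At the symmetric profile, $n^2\,\partial p_i/\partial x_i$ thus equals the left side of (8). That expression decreases strictly to zero in $x$. It starts from $q_1$ if $r=1$ and from $+\infty$ if $r<1$. This proves existence, uniqueness, and the stated form of the equilibrium.

For $x>0$, the map $\theta\mapsto\theta/(1+\theta x^r)$ is strictly concave. Given $\sum_a\theta_a=q_1$, the left side of (8) is therefore largest exactly when all $\theta_a$ are equal. The same then holds for its positive solution. ∎

### A.3 Proofs of Corollaries 1 and 2

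*Proof of Corollary 1.* The lottery satisfies all four axioms. Conversely, apply Theorem 1 and put $s=t^r$. By (4), the left side of CI is $(n-1)/\sum_a(1+\theta_as)^{-1}$, and the right side is $1+\bar\theta s$, where $\bar\theta=q_1/(n-1)>0$. These are the harmonic and arithmetic means of the numbers $1+\theta_as$.

If they agree for all $s>0$, then (6) gives $Q'/Q=(n-1)\bar\theta/(1+\bar\theta s)$. So $Q=(1+\bar\theta s)^{n-1}$, and $p$ is the lottery with $b=1/\bar\theta$. In the real-rooted case the numbers are positive, so equality of the two means at one $s>0$ already forces all $\theta_a$ to coincide. ∎

*Proof of Corollary 2.* Exactly $n-k$ of the $\theta_a$ are nonzero, and their product is $q_{n-k}$. By (4), as $s\to\infty$,
$$s^{n-k}\sigma(s\,y_{-i})\ \longrightarrow\ \frac{(k-1)!\,(n-k)!}{q_{n-k}}\ e_{n-k}\big((1/y_j)_{j\ne i}\big).$$
The last factor equals $y_ie_{k-1}(y_{-i})/\prod_jy_j$. Since $\sum_iy_ie_{k-1}(y_{-i})=k\,e_k(y)$, taking $s=\lambda^r$ gives (9).

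For $k=1$, formula (9) is the Tullock CSF. For $k\ge2$ it is bounded by $1/k$, so it is not a Tullock CSF. Finally, nonnegative coefficients imply $sQ'(s)/Q(s)\le\deg Q$, with equality in the limit $s\to\infty$. By (6), $\sup_tp_1(t,0,\dots,0)=1/k$, which exceeds $1/2$ exactly when $k=1$. ∎
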